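\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{\theta^{(p)}}
\title{A short proof of the risk expansion\\ for multistep ahead predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Yano and Komaki's expansion of the Kullback--Leibler
risk of Bayesian predictive distributions under local misspecification.
Up to an error that vanishes in mean, the loss is the log ratio of two
Gaussian densities. Each density has exactly the covariance matrix of the
random vector at which it is evaluated, and the expansion follows at once.
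The proof uses no maximum likelihood estimator, no central limit theorem,
and no block matrix calculation. We also recover the comparison with plug-in
prediction and the asymptotic unbiasedness of their information criterion.
\end{abstract}

\section{Introduction}

Suppose that we observe $x=(x_1,\ldots,x_N)$ and want a distribution for
$y=(y_1,\ldots,y_M)$, where $M=cN$ and $N\to\infty$. The $N+M$ variables are
independent but need not be identically distributed. The densities $p(x|\xi)$
and $q(y|\xi)$ share a parameter $\xi=(\theta,\gamma)$ with true value $\xi^*$.
A typical example is a regression curve that is observed at one set of points
and extrapolated to another.

Let $\mathcal M_m$ be the submodel $\gamma=0$. A prior density $\pi$ on it
gives the Bayesian predictive distribution
\[
q_{m,\pi}(y|x)=
\frac{\int q(y|\theta,0)\,p(x|\theta,0)\,\pi(\theta)\,\mathrm d\theta}
     {\int p(x|\theta,0)\,\pi(\theta)\,\mathrm d\theta}.
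\]
The Kullback--Leibler risk of a predictive distribution $\hat q$ is
\[
R(\xi^*,\hat q)=\E\log\frac{q(y|\xi^*)}{\hat q(y|x)},
\]
where $\E$ and $\Prob$ always refer to the true parameter.

The main theorem of \citet[Theorem 3.1]{YK15} expands $R(\xi^*,q_{m,\pi})$ up
to $o(1)$ when $\xi^*$ is within $O(N^{-1/2})$ of the submodel. Their proof
starts from Laplace approximations at two restricted maximum likelihood
estimators, one based on $x$ and one on $(x,y)$. These estimators are centered
at different projections of $\xi^*$. One lemma connects the projections and
another expands the estimators. The two expected maximized log likelihoods are
then calculated term by term. Finally, the resulting quadratic form is matched
with the stated one, block by block, using the Woodbury identity.

We show that these steps can be avoided. We expand the log likelihoods only at
$\xi^*$, and we evaluate the ratio of the two marginal likelihoods as a single
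Gaussian convolution. The matrix in the theorem then appears in its final form,
as the inverse covariance matrix of the prediction error. The one analytic
ingredient is an elementary lemma, proved in full, which also justifies taking
expectations of the approximation.

Section 2 fixes the notation and the regularity conditions. Section 3 states
the expansion and compares Bayesian with plug-in prediction. Section 4 treats
the information criterion. Section 5 examines our tail condition, and Section 6
concludes. The proof of the expansion is in the appendix and depends only on
Section 2.

\section{Notations and Assumptions}

Let $\theta\in\mathbb R^d$ and $\xi\in\mathbb R^D$, with $1\le d\le D$, and let
$J$ be the $D\times d$ matrix with $J\theta=(\theta,0)$. We write $r=pq$ for the
joint density of $(x,y)$. For $f\in\{p,q,r\}$, the Fisher information matrix of
$f$ is $g^{(f)}(\xi)$, and that of the submodel is
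$g^{(f)}_m(\theta)=J^\top g^{(f)}(J\theta)J$. The symbol $|\cdot|$ is the norm
of a vector or the determinant of a matrix. The letter $C$ stands for constants
independent of $N$, and $N$ is always taken large enough.

The best approximating point $\tp$ maximizes
$\E\log\{p(x|J\theta)/p(x|\xi^*)\}$. Local misspecification means that
\begin{equation}\label{local}
\xi^*=J\tp+h/\sqrt N .
\end{equation}
We allow $\xi^*$, $\tp$, and $h$ to depend on $N$, with $h$ bounded.

We call a sequence of random variables $t_N\ge0$ \emph{negligible} if
$\E\log(1+t_N)\to0$. We shall use the following rule:
\begin{equation}\label{rule}
t_N\text{ negligible and }z_N\text{ uniformly integrable}
\quad\Longrightarrow\quad e^{z_N}t_N\text{ negligible}.
\end{equation}
Indeed, $\log(1+e^zt)\le e^K\log(1+t)+(z-K)_+$ for $K\ge0$ by Bernoulli's
inequality. Take expectations, let $N\to\infty$, and then let $K\to\infty$.

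\citet{YK15} leave their regularity conditions implicit. We use the following
ones, with constants $\rho,\lambda>0$ independent of $N$. Let
$l_1(\xi),\ldots,l_{N+M}(\xi)$ be the log densities of the individual variables.
\begin{enumerate}
\item[(A1)] The ball $|\xi-\xi^*|\le\rho$ lies in the parameter space. On this
ball, $l_i$ is three times continuously differentiable, and the norms of its
first three derivatives are bounded by a function $H_i$ of the $i$-th variable
with $\E H_i^4\le C$.
\item[(A2)] At $\xi^*$, we have $\E\nabla l_i=0$ and
$\Cov(\nabla l_i)=-\E\nabla^2l_i$. The matrices $g^{(p)}(\xi)/N$ and
$g^{(q)}(\xi)/N$ are continuous at $\xi^*$, uniformly in $N$, and their
eigenvalues at $\xi^*$ are at least $\lambda$.
\item[(A3)] The points $\tp$ stay in a compact set, on a neighborhood of which
$\pi$ is continuous and positive. The prior may be improper.
\item[(A4)] For each fixed $\varepsilon>0$, the following sequence is
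negligible:
\[
T_\varepsilon=N^{d/2}\int_{|J\theta-\xi^*|>\varepsilon}
\frac{p(x|J\theta)}{p(x|\xi^*)}\,\pi(\theta)\,\mathrm d\theta .
\]
\end{enumerate}
Conditions (A1)--(A3) are smoothness conditions of Cram\'er type. The tail
condition (A4) says that the data rule out parameters at a fixed distance from
the truth. In Section 5 we verify it in standard cases and show that the
original argument needs it too.

We work in the local coordinate $v=\sqrt N(\xi-\xi^*)$. The point
$\theta=\tp+u/\sqrt N$ of the submodel has coordinate $v=Ju-h$.
For $f\in\{p,q,r\}$, put
\[
\ell_f(v)=\log\frac{f(\cdot\,|\xi^*+v/\sqrt N)}{f(\cdot\,|\xi^*)},
\qquad
Q_f(v)=\Delta_f^\top v-\tfrac12v^\top G_fv,
\]
where $\Delta_f=\nabla\ell_f(0)$ and $G_f=g^{(f)}(\xi^*)/N$. Thus
$\E\Delta_f=0$, $\Cov(\Delta_f)=G_f$, and $Q_r=Q_p+Q_q$. The eigenvalues of
$G_f$ lie in $[\lambda,C]$. Finally, put
\begin{gather*}
A=J^\top G_pJ,\qquad B=J^\top G_qJ,\qquad \Sigma=G_q^{-1}+JA^{-1}J^\top,\\
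U=A^{-1}J^\top(\Delta_p+G_ph),\qquad V=JU-h,\qquad Y=G_q^{-1}\Delta_q .
\end{gather*}
The vector $V$ maximizes $Q_p$ on the plane $\{Ju-h:u\in\mathbb R^d\}$, and $Y$
maximizes $Q_q$ on $\mathbb R^D$. We regard $Y-V$ as the prediction error.

\section{The risk under local misspecification}

We state the expansion first and then deduce the comparison with plug-in
prediction.

\begin{thm}[\citealp{YK15}]\label{main}
Under \eqref{local} and \textup{(A1)--(A4)},
\begin{equation}\label{expansion}
R(\xi^*,q_{m,\pi})=\frac1{2N}h^\top Sh
+\frac12\log\frac{|g_m^{(p)}(\tp)+g_m^{(q)}(\tp)|}{|g_m^{(p)}(\tp)|}+o(1),
\end{equation}
where
\[
S=\bigl\{g^{(q)}(\xi^*)^{-1}+J\,g_m^{(p)}(\tp)^{-1}J^\top\bigr\}^{-1}.
\]
\end{thm}

By (A2), we have $S/N=\Sigma^{-1}+o(1)$, $g_m^{(p)}(\tp)/N=A+o(1)$, and
$g_m^{(q)}(\tp)/N=B+o(1)$. Hence \eqref{expansion} is equivalent to
\begin{equation}\label{scaled}
R(\xi^*,q_{m,\pi})=\tfrac12h^\top\Sigma^{-1}h+\tfrac12\log|I_d+A^{-1}B|+o(1),
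\end{equation}
which is the form proved in the appendix.

\begin{rem}
The closest precedent for our approach is \citet{SK07}, who study Bayesian
prediction in locally asymptotically mixed normal models.
\citet[Remark 3.5]{YK15} observe that the risk found there has the same form as
\eqref{expansion}, but they do not use this in their proof. The Gaussian
convolution that we use is the familiar predictive density under a flat prior;
see \citet{Ait75} and, for unequal covariance matrices, \citet{KK08}. Replacing
a log likelihood by a quadratic built from the score is Le Cam's method; see
\citet{LY00}. Laplace approximation in mean goes back to \citet{CB90}, who treat
identically distributed data from a correctly specified model. Lemma
\ref{laplace} is a version of their result for the present setting. Our
contribution is to combine these ideas into a direct proof of
\eqref{expansion}.
\end{rem}

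Let $\hat\theta$ and $\hat\xi$ be the maximum likelihood estimators based on $x$
in the submodel and in the full model. We call them consistent if
$J\hat\theta-\xi^*$ and $\hat\xi-\xi^*$, respectively, tend to zero in
probability.

\begin{thm}\label{plugin}
Under the assumptions of Theorem \ref{main}, if $\hat\theta$ is consistent, then
\[
\liminf_{N\to\infty}
\bigl\{R(\xi^*,q(\cdot|J\hat\theta))-R(\xi^*,q_{m,\pi})\bigr\}>0 .
\]
\end{thm}

\begin{proof}
The plug-in loss is $-\ell_q(\hat v)$, where
$\hat v=\sqrt N(J\hat\theta-\xi^*)$. By Lemmas \ref{taylor} and \ref{mle},
$\ell_q(\hat v)-Q_q(V)\to0$ in probability. The positive part of this difference
is bounded in $L^2$, because $\E e^{\ell_q(\hat v)}\le1$ by independence and
$\E Q_q(V)^2\le C$. Hence the positive part tends to zero in mean. Up to $o(1)$,
the plug-in risk is therefore at least
\[
-\E Q_q(V)=\tfrac12\E[V^\top G_qV]
=\tfrac12h^\top G_qh+\tfrac12\tr(A^{-1}B)+o(1),
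\]
where we used \eqref{moments}. Now subtract \eqref{scaled}. Since
$G_q-\Sigma^{-1}$ is positive semidefinite, the difference of the risks is at
least $\frac12\sum_a\{\mu_a-\log(1+\mu_a)\}+o(1)$, where $\mu_1,\ldots,\mu_d$
are the eigenvalues of $A^{-1}B$. These are positive and bounded away from zero.
\end{proof}

\begin{rem}
This is the conclusion stated in words in Theorem 3.3 of \citet{YK15}. The
inequality displayed there is printed in the opposite direction.
\end{rem}

\section{The information criterion}

The criterion MSPIC of \citet{YK15} is $2\hat R$, where
\begin{align*}
\hat R={}&\frac1{2N}\hat h^\top\hat S\hat h
-\frac12\tr\Bigl[\hat S\bigl\{g^{(p)}(\hat\xi)^{-1}
-Jg_m^{(p)}(\hat\theta)^{-1}J^\top\bigr\}\Bigr]\\
&+\frac12\log
\frac{|g_m^{(p)}(\hat\theta)+g_m^{(q)}(\hat\theta)|}{|g_m^{(p)}(\hat\theta)|},
\end{align*}
with $\hat h=\sqrt N(\hat\xi-J\hat\theta)$ and
$\hat S=\{g^{(q)}(\hat\xi)^{-1}+Jg_m^{(p)}(\hat\theta)^{-1}J^\top\}^{-1}$.
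A statement about $\E\hat R$ needs an integrability condition, since (A1)--(A4)
do not control the inverse information matrices far from $\xi^*$. With that
condition made explicit, their Theorem 4.1 reads as follows.

\begin{thm}\label{unbiased}
Under the assumptions of Theorem \ref{main}, if $\hat\theta$ and $\hat\xi$ are
consistent and $\hat R$ is uniformly integrable, then
$\E\hat R=R(\xi^*,q_{m,\pi})+o(1)$.
\end{thm}

We prove this at the end of the appendix.

\section{The tail condition}

We verify (A4) in two standard settings and then show that it is needed.
Nothing in this section is used in the proofs of the theorems.

\subsection{Proper priors}

Let $\pi$ be a probability density. Suppose that for each $\varepsilon>0$ there
is a test based on $x$ whose acceptance region $F$ satisfies
\[
\Prob(F^c)=o(1/\log N),\qquad
\sup_{|J\theta-\xi^*|>\varepsilon}\int_Fp(x|J\theta)\,\mathrm dx=o(N^{-d/2}).
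\]
Tests with exponentially small errors are more than enough. By Fubini's theorem,
$\E[T_\varepsilon1_F]\to0$ and $\E T_\varepsilon\le N^{d/2}$. On $F^c$, we use
$\log(1+t)\le\log(1+N^d)+N^{-d}t$. This gives (A4):
\[
\E\log(1+T_\varepsilon)\le
\E[T_\varepsilon1_F]+\Prob(F^c)\log(1+N^d)+N^{-d/2}\to0 .
\]

\subsection{Normal regression with improper priors}

The experiments of \citet{YK15} use normal regression, with the flat prior when
the variance is known and the prior $1/\sigma$ when it is not. Suppose that the
full model has $k$ coefficients $\beta$, the regressors are bounded, the two
Gram matrices divided by $N$ are uniformly positive definite, and
$(\beta^*,\sigma_*)$ stays in a compact subset of
$\mathbb R^k\times(0,\infty)$. Under \eqref{local}, conditions (A1)--(A3) are
then immediate.

Take the variance to be unknown, and let $\Lambda\ge0$ be the maximum of
$\log\{p(x|\xi)/p(x|\xi^*)\}$. Then
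$T_\varepsilon\le e^{\Lambda/2}T'_\varepsilon$, where $T'_\varepsilon$ is
defined like $T_\varepsilon$ but with the square root of the likelihood ratio.
With $t=\hat\sigma^2/\sigma_*^2\sim\chi^2_{N-k}/N$, we have
\[
2\Lambda=\chi_k^2+N(t-1-\log t)\le\chi_k^2+N(t-1)^2/t,
\]
so $\Lambda$ is bounded in $L^2$. The square root of the likelihood ratio has
mean at most $a^N$, where, for a constant $\kappa>0$,
\[
a=\Bigl(\frac{2\sigma\sigma_*}{\sigma^2+\sigma_*^2}\Bigr)^{1/2}
\exp\Bigl(-\frac{\kappa|\beta-\beta^*|^2}{\sigma^2+\sigma_*^2}\Bigr).
\]
On the domain of integration, $a\le a_\varepsilon$ for a constant
$a_\varepsilon<1$. Integrating first over the $d-1$ free coefficients shows that
$\int a^{2d}\pi\,\mathrm d\theta\le C$. Hence
$\E T'_\varepsilon\le CN^{d/2}a_\varepsilon^{N-2d}\to0$, and \eqref{rule} gives
(A4). For a known variance, the same argument applies with $\sigma=\sigma_*$ and
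$2\Lambda=\chi_k^2$.

\subsection{Necessity}

The calculation of \citet{YK15} evaluates the marginal density $p_{m,\pi}$ of
the data as
\begin{equation}\label{theirs}
\E\log\frac{p_{m,\pi}(x)}{p(x|\xi^*)}
=\log\frac{(2\pi)^{d/2}\,\pi(\tp)}{|NA|^{1/2}}
+\frac d2-\frac12h^\top G_ph+o(1).
\end{equation}
Under \eqref{local} and (A1)--(A3), this formula implies (A4). To see this, we
use the notation of Lemma \ref{laplace} and its proof. Since
\[
\log\tilde Z_p=\tfrac d2\log(2\pi)-\tfrac12\log|A|+Q_p(-h)+\tfrac12U^\top AU,
\]
formula \eqref{theirs} says that $\E\log(Z_p/\tilde Z_p)\to0$. Equation
\eqref{near} is proved for every small $\varepsilon$ without (A4). It follows
that $Z''_p/Z'_p$ is negligible and that $\log Z'_p$ is uniformly integrable.
By \eqref{rule}, $T_\varepsilon=\pi(\tp)Z''_p$ is negligible. As $T_\varepsilon$
decreases in $\varepsilon$, (A4) follows.

\section{Discussion and Conclusion}

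The proof explains both terms of \eqref{expansion}. In the quadratic
approximation, the Bayesian predictive distribution has the correct covariance
matrix $\Sigma$ for the prediction error $Y-V$, but it ignores the bias $h$.
The first term is the cost of that bias. The second is the entropy added by
widening a Gaussian distribution from covariance $G_q^{-1}$ to $\Sigma$. Only
means and covariances enter this calculation, so the normalized information
matrices need not converge. Continuity of the prior is enough, and no global
condition on $q$ is required.

Our comparison of proofs refers to the arXiv text of \citet{YK15}. The same
authors treat the problem in \citet{YK17}. We have not examined the proofs in
that article or in \citet{SK07}.

\appendix
\section*{Appendix}

Theorem \ref{main} follows from Taylor's formula (Lemma \ref{taylor}), its
integrated form (Lemma \ref{laplace}), and one Gaussian convolution.
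Lemma \ref{mle} is needed only for Theorems \ref{plugin} and \ref{unbiased}.

\begin{lem}\label{taylor}
For $f\in\{p,q,r\}$, we have $\E|\Delta_f|^4\le C$, and there is a random
variable $W_f\ge0$ with $\E W_f^2\le C$ such that
\begin{equation}\label{remainder}
|\ell_f(v)-Q_f(v)|\le N^{-1/2}|v|^2(W_f+C|v|)
\qquad\text{for }|v|\le\rho\sqrt N .
\end{equation}
Moreover,
\begin{equation}\label{moments}
\E V=-h+o(1),\qquad \Cov(V)=JA^{-1}J^\top .
\end{equation}
\end{lem}

\begin{proof}
Taylor's formula gives \eqref{remainder} with
\[
W_f=N^{-1/2}\Bigl\|\sum_i\{\nabla^2l_i(\xi^*)-\E\nabla^2l_i(\xi^*)\}\Bigr\|
+\rho N^{-1/2}\Bigl|\sum_i(H_i-\E H_i)\Bigr|,
\]
where $i$ runs over the variables in $f$. These two sums and $\sqrt N\Delta_f$
each consist of $O(N)$ independent centered terms with bounded fourth moments.
This gives the moment bounds.

Next, $\Cov(U)=A^{-1}J^\top G_pJA^{-1}=A^{-1}$, and
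$u_0=\E U=A^{-1}J^\top G_ph$ is bounded. By the definition of $\tp$ and by
\eqref{remainder},
\[
0\ge\E\ell_p(Ju_0-h)-\E\ell_p(-h)=\tfrac12u_0^\top Au_0+O(N^{-1/2}).
\]
Hence $u_0\to0$, and \eqref{moments} follows.
\end{proof}

Put $\pi_N(u)=\pi(\tp+u/\sqrt N)/\pi(\tp)$ and
\[
Z_f=\int e^{\ell_f(Ju-h)}\pi_N(u)\,\mathrm du,\qquad
\tilde Z_f=\int_{\mathbb R^d}e^{Q_f(Ju-h)}\,\mathrm du,
\]
where the first integral runs over the rescaled parameter space of the submodel.

\begin{lem}\label{laplace}
For $f\in\{p,r\}$, we have $\E|\log(Z_f/\tilde Z_f)|\to0$.
\end{lem}

\begin{proof}
We drop the index $f$ and write $v=Ju-h$. Fix a small $\varepsilon\in(0,\rho)$.
Split $Z=Z'+Z''$ into the integrals over $|v|\le\varepsilon\sqrt N$ and
$|v|>\varepsilon\sqrt N$. By (A3), $\pi_N\le C$ on the first region. Integrating
only over $u\in[0,1]^d$ and using \eqref{remainder}, we get
\begin{equation}\label{lower}
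\min(Z',\tilde Z)\ge e^{-L},\qquad L=C(1+|\Delta|+W),
\end{equation}
where we take $C\ge1$. Note that $L$ is bounded in $L^2$. We first show that
\begin{equation}\label{near}
\E|\log(Z'/\tilde Z)|\to0 .
\end{equation}

Consider the event $\Omega=\{L\le N^{1/8}\}$. For $|v|\le N^{1/7}$, the ratio of
the integrands of $Z'$ and $\tilde Z$ tends to one uniformly, by
\eqref{remainder} and (A3). For $|v|>N^{1/7}$, the exponent of each integrand is,
on its domain, at most
\[
\bigl(N^{1/8-1/7}-\lambda/2+N^{1/8-1/2}+C\varepsilon\bigr)|v|^2
\le-\lambda|v|^2/4,
\]
because $\varepsilon$ is small. This range therefore contributes at most
$C\exp(-\lambda N^{2/7}/8)$ to either integral, whereas
$\tilde Z\ge\exp(-N^{1/8})$. Hence $Z'/\tilde Z\to1$ uniformly on $\Omega$.

Off $\Omega$, crude bounds suffice. From $\log t\le\sqrt t$ and
$Q(v)\le|\Delta|^2/\lambda-\lambda|v|^2/4$, we get
\[
\log Z'\le\tfrac d2\log N+(N^{-d/2}Z')^{1/2},\qquad
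\log\tilde Z\le C(1+|\Delta|^2).
\]
A likelihood ratio has mean at most one, so $\E Z'\le CN^{d/2}$. Together with
\eqref{lower}, these bounds show that $\log(Z'/\tilde Z)$ has $L^2$ norm
$O(\log N)$. Since $\Prob(\Omega^c)\le CN^{-1/4}$, the Cauchy--Schwarz
inequality bounds the contribution of $\Omega^c$ by $O(N^{-1/8}\log N)$. This
proves \eqref{near}.

Finally, $Z''_p=T_\varepsilon/\pi(\tp)$ is negligible by (A3) and (A4). So is
$Z''_r$, by Jensen's inequality and $\E[Z''_r\,|\,x]\le Z''_p$. By \eqref{lower}
and \eqref{rule},
\[
0\le\E\log(Z/Z')\le\E\log(1+e^LZ'')\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $q_{m,\pi}(y|x)/q(y|\xi^*)=Z_r/Z_p$, Lemma \ref{laplace} gives
\[
R(\xi^*,q_{m,\pi})=-\E\log(\tilde Z_r/\tilde Z_p)+o(1).
\]
Let $\phi(\cdot\,;K)$ be the centered Gaussian density with covariance matrix
$K$. Completing squares gives
\[
\frac{e^{Q_p(Ju-h)}}{\tilde Z_p}=\phi(u-U;A^{-1}),\qquad
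e^{Q_q(v)}=\frac{\phi(Y-v;G_q^{-1})}{\phi(Y;G_q^{-1})}.
\]
Multiply these at $v=Ju-h$ and integrate over $w=u-U$. Covariance matrices add
under convolution, so
\[
\frac{\tilde Z_r}{\tilde Z_p}
=\frac{\int\phi(Y-V-Jw;G_q^{-1})\,\phi(w;A^{-1})\,\mathrm dw}{\phi(Y;G_q^{-1})}
=\frac{\phi(Y-V;\Sigma)}{\phi(Y;G_q^{-1})}.
\]
In other words,
\[
-2\log(\tilde Z_r/\tilde Z_p)
=(Y-V)^\top\Sigma^{-1}(Y-V)-Y^\top G_qY+\log|G_q\Sigma| .
\]
The vector $Y$ has mean zero and covariance matrix $G_q^{-1}$, and it is
independent of $V$. By \eqref{moments}, $Y-V$ has mean $h+o(1)$ and covariance
matrix exactly $\Sigma$. The two quadratic forms therefore have means
$D+h^\top\Sigma^{-1}h+o(1)$ and $D$. Since
\[
|G_q\Sigma|=|I_D+G_qJA^{-1}J^\top|=|I_d+A^{-1}B|,
\]
we obtain \eqref{scaled}.
\end{proof}

\begin{lem}\label{mle}
If $\hat\theta$ is consistent, then $\sqrt N(J\hat\theta-\xi^*)=V+o_P(1)$.
If $\hat\xi$ is consistent, then
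$\sqrt N(\hat\xi-\xi^*)=G_p^{-1}\Delta_p+o_P(1)$.
\end{lem}

\begin{proof}
Let $\hat v=\sqrt N(J\hat\theta-\xi^*)$. Then $\hat v=o_P(\sqrt N)$ and
$V=O_P(1)$. With probability tending to one, \eqref{remainder} applies at both
points and $\ell_p(\hat v)\ge\ell_p(V)$. Since $V$ maximizes $Q_p$ on a plane
containing $\hat v$,
\[
\tfrac\lambda2|\hat v-V|^2\le Q_p(V)-Q_p(\hat v)
\le o_P(1)\,(|V|^2+|\hat v|^2)\le o_P(1)\,(1+|\hat v-V|^2).
\]
Thus $\hat v-V=o_P(1)$. The second claim follows in the same way, with
$\mathbb R^D$ in place of the plane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unbiased}]
Put $\Gamma=G_p^{-1}-JA^{-1}J^\top$ and
$\tilde h=G_p^{-1}\Delta_p-V=\Gamma\Delta_p-\E V$. By Lemma \ref{mle} and (A2),
$\hat R-\tilde R\to0$ in probability, where
\[
\tilde R=\tfrac12\tilde h^\top\Sigma^{-1}\tilde h
-\tfrac12\tr(\Sigma^{-1}\Gamma)+\tfrac12\log|I_d+A^{-1}B| .
\]
The convergence also holds in mean, because $\hat R$ is uniformly integrable and
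$\tilde R$ is bounded in $L^2$. The vector $\tilde h$ has mean $h+o(1)$ and
covariance matrix $\Gamma G_p\Gamma=\Gamma$. Hence the trace cancels in
$\E\tilde R$, which leaves the right-hand side of \eqref{scaled}.
\end{proof}

\end{document}
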